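\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ind}{\mathbf 1}

\title{Keep the Censored Weights: A Multiplier Bootstrap with Finite-Sample Coverage for Sequential Trial Emulation with Known Adherence Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap intervals for sequential trial emulation can under-cover when the subjects who would have carried the largest weights are all censored. These subjects leave a trace: the weight each had reached on leaving the trial. We correct the subject-level multiplier bootstrap with the largest such weight. For independent, identically distributed subjects, under sequential exchangeability and with known adherence probabilities, the corrected intervals have at least nominal coverage at every sample size. They need no positivity, no bound or moment condition on the weights, no outcome model and no truncation level. For a risk in one trial the correction is a single pseudo-subject, whose weight cannot be reduced by any constant factor. This follows from a strengthening of Gaffke's recently proved inequality, in which an observed running extreme replaces the known bound. A larger correction covers risk differences pooled over overlapping trials, and gives an observable bound on the error of the ordinary clustered test. Under positivity and finite weight variance, and barring degeneracy, the risk-difference interval agrees with the Wald interval to first order. A correctly specified weight model can replace known probabilities at the price of a union over a confidence set.
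\end{abstract}

\noindent\textbf{Key words:} Artificial censoring; Gaffke's inequality; Inverse probability weighting; Multiplier bootstrap; Positivity; Sequential trial emulation.

\section{Introduction}

\textbf{Background and motivation.}
Sequential trial emulation starts a trial at each visit, censors subjects who depart from their baseline treatment, and reweights those who remain (Gran et al., 2010; Keogh et al., 2023). Limozin et al.\ (2025) compared confidence intervals for this design under a pooled logistic model. Karim (2026) did so under additive hazards and showed that the variance must be clustered on the subject.

Clustering did not close the gap. In Karim's simulations the multiplier interval covered with probability $0.86$ at the longest horizon, and the simultaneous band stayed near $0.88$ from $n=300$ to $n=5000$. Neither weight estimation nor standardisation explained this. The standard errors were poorest under strong confounding, where the weights are heavy-tailed.

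\textbf{The open problem.}
Can the multiplier bootstrap be made to cover whatever the weights, and can the data reveal when it needs no repair? The obstacle is that resampling cannot represent a part of the target population from which nobody stayed adherent. Empirical variances can likewise fail to detect unconverged importance sampling (Chatterjee and Diaconis, 2018). Existing responses include trimming with bias correction (Ma and Wang, 2020), bounding the region without overlap (Susmann et al., 2025), and replacing cumulative weights by density ratios (Ke et al., 2026).

The closest finite-sample result is due to Vlassis and Thomas (2026), who proved a conjecture of Gaffke (2005). It says that the Bayesian bootstrap (Rubin, 1981) gives a valid one-sided test of a mean once a pseudo-observation is placed at a \emph{known bound} of the data. Ming et al.\ (2026) proved efficiency for bounded data, and Ramdas and Martinez-Taboada (2026) treat unbounded data by first converting them to e-values. The gamma interval of Fay and Feuer (1997) similarly adds the largest possible weight, which must be known.

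Weighted outcomes are non-negative, so finite-sample limits for unbounded weights can already be had from Gaffke's test or by betting (Waudby-Smith et al., 2022). Without further modification, the upper limit for a risk is then computed from the weights of the \emph{survivors}. Its variance does not vanish as the event becomes rare, so it can be arbitrarily less precise than the Wald limit. Truncated control variates reduce this loss but require a truncation level. We seek a guarantee for the ordinary untruncated scores.

\textbf{Contributions.}
The weight of a subject is a martingale that rises until censoring sends it to zero. If subjects with large weights are missing, some others must have come close before being censored. We show that the largest weight reached can take the place of the known bound.

\textbf{Theory.} Theorem~1 makes this substitution in Gaffke's inequality, with the sharp constant, for independent martingales stopped on leaving an interval. Theorem~2 makes it, with a larger constant, for identically distributed scores satisfying a maximal inequality. We prove that scores summed over overlapping trials satisfy that inequality. The proofs build on the chain method of Vlassis and Thomas, to which we add a step that shrinks the pseudo-observation.

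\textbf{Consequences.} For identically distributed subjects, under sequential exchangeability and with known adherence probabilities, we obtain intervals that cover at every sample size (Propositions~1--2). We also obtain a bound, computed from the sample, on the error of the usual clustered test (Proposition~3). Proposition~4 gives conditions under which the intervals match the Wald interval or have optimal length up to a constant. Proposition~5 treats correctly modelled weights and Bonferroni bands. The results concern directly weighted risk estimators, rather than the fitted Aalen model.

\textbf{Roadmap.}
Section~2 defines the intervals, Section~3 states the results, and Section~4 discusses their use and limits. Appendices A--C contain the proofs.

\section{Methods}

\subsection{Setting, estimator and estimands}

A subject is seen at visits $k=0,\dots,K-1$ while alive, with administrative censoring at $K$ only. Let $H_k$ be the history before the treatment decision $A_k\in\{0,1\}$, and let $\pi_k(a)=\Pr(A_k=a\mid H_k)$. These probabilities may be zero.

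Fix an integer horizon $\tau$ and trial origins $g=0,\dots,G-1$, with $G-1+\tau\le K$. Let $I_g$ indicate that the subject is alive and has not been treated before visit $g$, so that $I_0=1$. Let $Y_g$ indicate death by time $g+\tau$.

Each subject has $2G$ \emph{clones} $r=(g,a)$, all starting with weight one. If $I_g=0$, the clone keeps that weight. If $I_g=1$, it requires treatment $a$ at visits $g,\dots,g+\tau-1$ while the subject is alive. At each such visit its weight is divided by $\pi_k(a)$ if $A_k=a$. Otherwise the clone is censored and its weight becomes zero. Write $W_r$ for the final weight.

Let $P^r$, with expectation $E^r$, be the law obtained by imposing the required treatments. Let $\bar W_r\in[1,\infty]$ be the product of the factors $1/\pi_k(a)$ along the imposed path. For any non-negative function $f$ of the history up to $g+\tau$,
\begin{equation}\label{eq:ipw}
E(W_rf)=E^r(f;\ \bar W_r<\infty)\le E^r(f).
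\end{equation}

\textbf{Target estimands.}
The first is the risk $\rho=E^{(0,a)}(Y_0)$ under strategy $a$ in the first trial. Its estimator is the mean of $V=W_{(0,a)}Y_0$. The second is the risk difference among all person-trials,
\[
\delta=\frac{\sum_g\{E^{(g,1)}(I_gY_g)-E^{(g,0)}(I_gY_g)\}}{E(N)},\qquad N=\sum_gI_g .
\]
For $G=1$ this is the marginal risk difference in the visit-$0$ population, Karim's estimand E2. Its estimator is $\hat\delta=\sum_iZ_i/\sum_iN_i$, where
\[
Z=\sum_gI_g\bigl\{W_{(g,1)}(Y_g-Q_{g1})-W_{(g,0)}(Y_g-Q_{g0})+Q_{g1}-Q_{g0}\bigr\}.
\]
Here $Q_{ga}\in[0,1]$ is any prespecified function of $H_g$. It may be zero, or a clipped additive-hazards prediction fitted to separate data.

\subsection{Confidence interval methods}

\textbf{Exit weights.}
A clone that is never censored has exit weight $w_r=W_r$. If a clone of weight $v$ is censored at visit $k$, set
\[
w_r=v/\zeta,\qquad \zeta\sim\mathrm{Uniform}\{\pi_k(a),1\}.
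\]
We use one independent draw for each subject and visit. Thus $w_r$ lies between the weight the clone had and the weight it would have received by adhering.

Let $E_0,\dots,E_n$ be independent unit exponential multipliers, and put $D_i=E_i/\sum_{j=0}^nE_j$. Write $\Pr^*$ and $q^*_u$ for probability and $u$-quantile over the multipliers alone.

\textbf{(M1) Risk in one trial.}
Let $M$ be the largest exit weight of the clone $(0,a)$ over the $n$ subjects. Report
\[
\Bigl[\,q^*_{\alpha/2}\Bigl(\sum_{i=1}^nD_iV_i\Bigr),\ \ q^*_{1-\alpha/2}\Bigl(\sum_{i=1}^nD_iV_i+D_0M\Bigr)\Bigr].
\]
When adherence is certain, this is the Clopper--Pearson interval.

\textbf{(M2) Pooled risk difference.}
Give each subject the total $m=2G+\sum_rw_r$. Now let $M=\max_im_i$, attained by subject $\star$, with ties broken at random. Report $[q^*_{\alpha/2}(T^-),\,q^*_{1-\alpha/2}(T^+)]$, where
\[
T^{\pm}=\frac{\sum_{i\ne\star}E_iZ_i\pm M(E_\star+2E_0)}{\sum_{i\ne\star}E_iN_i}.
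\]
The heaviest subject is thus counted as a worst case, and a pseudo-subject of twice that weight is added. Neither method refits a model.

\section{Finite-Sample Theory}

\textbf{Standing assumptions.}
\begin{enumerate}
\item[(C1)] The $n\ge2$ subjects are independent and identically distributed.
\item[(C2)] Consistency and sequential exchangeability hold. Specifically, the law of the next observations given $(H_k,A_k)$ is defined for both treatments, including one of probability zero, and $P^r$ is the counterfactual law.
\item[(C3)] The functions $\pi_k$ are known.
\end{enumerate}
Theorems~1 and~2 are general inequalities and use only their own hypotheses. Define
\[
p(x_0,\dots,x_n)={\Pr}^*\Bigl(\sum_{i=0}^nx_iE_i\le0\Bigr).
\]
This function is symmetric, non-increasing in each argument, and continuous away from the origin. A random variable $P$ is a \emph{valid $p$-value} if $\Pr(P\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.

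The theorem of Vlassis and Thomas (2026; restated as Theorem~2.1 of Ming et al., 2026) is as follows. If $\xi_1,\dots,\xi_n$ are independent, with $E\xi_i\le0$ and $\xi_i\ge-b$ for a constant $b>0$, then $p(-b,\xi_1,\dots,\xi_n)$ is a valid $p$-value.

\medskip\noindent\textbf{Theorem 1 (The running extreme replaces the bound).}
\emph{Fix $x_i>0$ and $\gamma_i\in[0,\infty]$, and let $U_1,\dots,U_n$ be independent standard uniform variables. Put
\[
m_i=\min\{\gamma_i,\ x_i(U_i^{-1}-1)\},\qquad
\xi_i=\begin{cases}-\gamma_i,&m_i=\gamma_i,\\ x_i,&\text{otherwise.}\end{cases}
\]
Then $p(-\max_im_i,\xi_1,\dots,\xi_n)$ is a valid $p$-value. It is exactly uniform if every $\gamma_i$ is infinite.}

\medskip
Here $\xi_i$ is the value at which a Brownian motion leaves $(-\gamma_i,x_i)$, and $-m_i$ is its minimum up to that time. Every mean-zero law is a mixture of such exit laws and a point mass at zero. Since $m_i\le\gamma_i$, Theorem~1 implies the theorem of Vlassis and Thomas. It also applies when no bound exists. If $\gamma_i=\infty$, then $\xi_i$ is surely positive, and the running minimum alone preserves validity.

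A sum over overlapping trials is not of this form, because a subject may complete some trials and be censored in others. The next result allows for that.

\medskip\noindent\textbf{Theorem 2 (General scores).}
\emph{Let $(\xi_i,m_i)$ be independent copies of a real pair $(\xi,m)$, with $m\ge b_0>0$ and $\xi\ge-m$. Suppose that
\begin{equation}\label{eq:max}
E\max(\xi,-b)\le b\Pr(m>b)\qquad\text{for all }b\ge b_0 .
\end{equation}
Let $M=m_\star=\max_im_i$, with ties broken at random. Then
\[
p_M={\Pr}^*\Bigl\{\sum_{i\ne\star}E_i\xi_i\le M(E_\star+2E_0)\Bigr\}
\]
is a valid $p$-value.}

\medskip
Condition \eqref{eq:max} says that any mean hidden below $-b$ is matched by a proportional chance of observing $m>b$. By optional stopping it holds for $\xi=\mu-X_\infty$ and $m=\sup_tX_t$, whenever $X$ is a non-negative continuous local martingale started at $\mu>0$.

\textbf{Subject-level scores.}
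Call $\xi$ a \emph{centred score} if
\begin{equation}\label{eq:score}
\xi=c+\sum_rW_rh_r,\qquad |c|\le2G,\quad|h_r|\le1,\qquad E(c)+\sum_rE^r(h_r)=0,
\end{equation}
where $c$ is a function of the subject's data and $h_r$ is a function of the history up to the end of clone $r$. Both $Z-\delta N$ and its negative are centred scores. So is the score $\sum_gI_gW_{(g,a)}(Y_g-F)$ of the normalised weighted risk, at the true pooled risk $F$. Without positivity, a centred score need not have mean zero in the observed data.

\medskip\noindent\textbf{Proposition 1 (Coverage).}
\emph{Under (C1)--(C3), every centred score satisfies the hypotheses of Theorem~2 with $m=2G+\sum_rw_r$. For every $\alpha\in(0,1)$, each of M1 and M2 misses its estimand on each side with probability at most $\alpha/2$.}

\medskip\noindent\textbf{Proposition 2 (The correction in M1 cannot be reduced).}
\emph{Fix $n$, $\alpha\in(0,1)$ and $\kappa\in[0,1)$. There are laws satisfying (C1)--(C3), with bounded weights and positivity, under which the upper limit of M1 with $\kappa M$ in place of $M$ misses with probability greater than $\alpha/2$. If $M$ is replaced by the largest uncensored weight, coverage can be arbitrarily close to zero.}

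\medskip\noindent\textbf{Proposition 3 (An observable error bound for the clustered test).}
\emph{Assume (C1)--(C3), and let $\xi$ be a centred score. Put $s^2=\sum_i\xi_i^2$ and $t=\sum_i\xi_i/s$, and take $M$ as in M2. Whenever $s>0$,
\begin{equation}\label{eq:cert}
|p_M-\Phi(-t)|\le6M/s .
\end{equation}
Hence $\Phi(-t)+6M/s$, read as $1$ when $s=0$, is a valid $p$-value. In particular, for every $\varepsilon>0$,
\[
\Pr\{\Phi(-t)\le\alpha,\ M\le\varepsilon s\}\le\alpha+6\varepsilon .
\]}

The ordinary subject-clustered score test is therefore asymptotically valid along any sequence of such laws for which $M/s\to0$ in probability. The horizon and the number of trials may grow along the sequence.

\textbf{A benchmark for length.}
For M1, write $Y=Y_0$ and $\bar W=\bar W_{(0,a)}$. With expectations under $P^{(0,a)}$, define
\[
\Psi(b)=\frac{nE\{Y\min(\bar W,b)\}}{b^2}+\frac{n\Pr(\bar W\ge b)}{b},\qquad b_n=\max\{b\ge1:\Psi(b)\ge1\}.
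\]
The maximum exists because $\Psi$ is non-increasing and left-continuous, with $\Psi(1)\ge1$ and $\Psi(\infty)=0$.

\medskip\noindent\textbf{Proposition 4 (Length).}
\emph{Assume (C1)--(C3).}
\begin{enumerate}
\item[(a)] \emph{Fix a law with $E^r(\bar W_r)<\infty$ for all $r$, $|\delta|<1$ and $\sigma^2=\mathrm{Var}(Z-\delta N)/(EN)^2>0$. The endpoints of M2 are $\hat\delta\mp z_{1-\alpha/2}\,\sigma n^{-1/2}+o_p(n^{-1/2})$.}
\item[(b)] \emph{For every law, every $n$ and every $\eta>0$, M1 has length at most $C(\alpha,\eta)\,b_n/n$ with probability at least $1-\eta$.}
\item[(c)] \emph{Let $\alpha<1/2$. Fix a law under which, along every history following strategy $a$, the per-interval death probabilities are at most $1/2$ and sum to at most $\Lambda$. Take any interval for $\rho$ with coverage at least $1-\alpha$ under all laws sharing the functions $\pi_k$. At the fixed law, its length is at least $c(\alpha,\Lambda)\,b_n/n$ with probability at least $1/2-\alpha$, where $c(\alpha,\Lambda)>0$.}
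\end{enumerate}

Thus M1 is optimal up to a constant at each law in (c), whatever the tail of the weights and however rare the event.

\medskip\noindent\textbf{Proposition 5 (Estimated weights and bands).}
\emph{Assume (C1)--(C2), and that $\pi_k$ belongs to a known family indexed by $\theta$. Let $C(\theta)$ be M1 or M2 computed at $\theta$, using the same auxiliary uniform variables for all $\theta$. Let $\mathcal L(\theta)=\prod_{i,k}\pi_k(A_{ik};\theta)$, and let $\Pi$ be any fixed prior.}
\begin{enumerate}
\item[(a)] \emph{The union of $C(\theta)$ over $\{\theta:\mathcal L(\theta)\ge\beta\int\mathcal L\,d\Pi\}$ has coverage at least $1-\alpha-\beta$.}
\item[(b)] \emph{For $J$ prespecified horizons, these unions at level $\alpha/J$ cover simultaneously with probability at least $1-\alpha-\beta$. Under (C3), the intervals themselves at level $\alpha/J$ cover simultaneously with probability at least $1-\alpha$.}
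\end{enumerate}

\section{Discussion}

\subsection{Summary of findings}

The uncensored weights can look harmless while a weighted bootstrap interval almost never covers (Proposition~2). The information needed to repair it lies in the censored records. Under (C1)--(C3), one number taken from those records restores coverage at every sample size and bounds the error of the uncorrected test.

\subsection{Practical guidance for analysts}

\begin{enumerate}
\item[(i)] Keep the weight reached by every censored clone, and sum the exit weights within subjects.
\item[(ii)] Report $M/s$ beside a clustered test. Unlike the largest uncensored weight, it carries the guarantee of Proposition~3.
\item[(iii)] To avoid randomised exit weights, use $\zeta=\pi_k(a)$ when these probabilities are positive. This can only increase $w_r$, which preserves coverage, although the length guarantees may be lost.
\end{enumerate}

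\subsection{Limitations}

The adherence probabilities must be known or correctly modelled. We prove no guarantee for simply plugging in a maximum likelihood estimate, and no length bound for the union in Proposition~5. The bands are Bonferroni bands and will generally be wider than sup-$t$ bands.

The constant is shown to be sharp for M1 only, and M2 may be quite conservative in small samples. For $G>1$, its estimand averages over person-trials rather than over the visit-$0$ population. We have run no simulations, and we do not claim that unseen weights explain the whole shortfall reported by Karim (2026).

\subsection{Extensions}

Two questions remain open. The first is whether a single pseudo-subject of weight $M$ suffices for stacked scores. The second is whether a similar correction is valid for the weighted Aalen fit, whose normalisation changes with the risk set.

\subsection{Conclusion}

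With known adherence probabilities, finite-sample validity of a multiplier bootstrap does not require a bound on the weights. The largest weight reached in the sample, counting censored subjects, is enough.

\appendix
\section{Chains}

Chain laws, identity \eqref{eq:diff} and the use of log-concavity to insert a two-point variable are due to Vlassis and Thomas (2026). We need to split coordinates repeatedly and to move the pseudo-observation, so we give the whole argument.

\textbf{Two facts about exponential sums.}
For a vector $x$ with at least two non-zero entries, $\sum_ix_iE_i$ has a bounded continuous density. Write $f(x)$ for its value at zero. It is positive if $x$ has entries of both signs. For a vector $r$ and scalars $u\le v$ and $x\le z$,
\begin{align}
p(r,u)-p(r,v)&=(v-u)f(r,u,v),\label{eq:diff}\\
f(r,u,x)f(r,v,z)&\le f(r,u,z)f(r,v,x).\label{eq:tp}
\end{align}
These hold whenever each argument of $p$ is non-zero and each argument of $f$ has at least two non-zero entries, as in every use below.

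To prove them, add an independent $N(0,\varepsilon^2)$ variable to $\sum_ir_iE_i$ and let $\varepsilon\to0$ at the end. Identity \eqref{eq:diff} is the Fourier inverse of
\[
\frac1{1-\mathrm i\omega v}-\frac1{1-\mathrm i\omega u}=\frac{\mathrm i\omega(v-u)}{(1-\mathrm i\omega u)(1-\mathrm i\omega v)}.
\]
For \eqref{eq:tp}, the smoothed sum has a positive log-concave density $\phi$. The kernel $\phi(-s-t)$ therefore has non-positive $2\times2$ determinants on increasing pairs of arguments. The laws of $uE_0$, $u\in\mathbb R$, increase in the likelihood-ratio order. By the composition formula for determinants (Karlin, 1968), integrating each argument of the kernel against this family preserves the sign. This gives \eqref{eq:tp}.

\textbf{Definitions.}
A \emph{chain} is a sequence $s^0\le\dots\le s^J$ in $\mathbb R^{n+1}$, each step of which raises one coordinate, such that:
\begin{itemize}
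\item coordinate $0$ is always negative;
\item $s^0$ has no positive coordinate;
\item coordinates $1,\dots,n$ of the \emph{top} $s^J$ are non-negative.
\end{itemize}
Steps that change nothing are deleted. The \emph{level} of a step is the value from which its coordinate is raised. The \emph{chain law} gives mass $p(s^j)-p(s^{j+1})$ to $s^j$, with the convention $p(s^{J+1})=0$. The masses sum to $p(s^0)=1$, and the states from $s^j$ onward have total mass $p(s^j)$. Hence $p$ is a valid $p$-value under a chain law. At a top $s$ with $s_0=-b$,
\begin{equation}\label{eq:top}
p(s)=\prod_{i=1}^n\frac b{b+s_i}.
\end{equation}

Call a finitely supported law $\mu$ \emph{$(s,y)$-dominated} if both of the following hold:
\begin{itemize}
\item $\mu$ is stochastically smaller, in the coordinatewise order, than a mixture of chain laws with top $s$ and all levels at most $y$;
\item under $\mu$, each coordinate is at most $y$ or equals its value in $s$.
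\end{itemize}
The property persists when $y$ increases. Since $\{p\le\alpha\}$ is an increasing set, $p$ is a valid $p$-value under any dominated law.

\medskip\noindent\textbf{Lemma 1 (Splitting).}
\emph{Let $\mu$ be $(s,y)$-dominated, with $s_0\le y$. Let $k\ge1$ and $y<x=s_k<z$. Whenever coordinate $k$ equals $x$, replace it independently by $z$ with probability $\lambda=(x-y)/(z-y)$, and by $y$ otherwise. The resulting law is $(s',y)$-dominated, where $s'$ is $s$ with $z$ in position $k$.}

\medskip\noindent\emph{Proof.}
The condition on the support is immediate. Under $\mu$ and under the dominating chains, coordinate $k$ lies in $(-\infty,y]\cup\{x\}$. The replacement preserves the stochastic order on such vectors. It therefore suffices to treat one chain law.

Let $l$ be the first index at which coordinate $k$ equals $x$. For $j\ge l$ write $s^j=(r^j,x)$, and define
\[
t_j=\frac{p(r^j,y)-p(r^j,x)}{p(r^j,y)-p(r^j,z)}=\lambda\,\frac{f(r^j,y,x)}{f(r^j,y,z)}\in[0,1],\qquad t_{J+1}=1.
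\]
The denominator is positive because coordinate $0$ is negative and $z>0$. For $l\le j<J$, step $j$ raises some other coordinate, say from $u$ to $v$. Write $r^j=(r,u)$ and $r^{j+1}=(r,v)$. Inequality \eqref{eq:tp}, with base vector $(r,y)$, gives $t_j\le t_{j+1}$.

We can thus draw an index $I\in\{l-1,\dots,J\}$ with $\Pr(I<j)=t_j$ for $l\le j\le J$. For $I\ge l$, form the chain
\[
s^0,\dots,s^{l-1},\ (r^l,y),\dots,(r^I,y),\ (r^I,z),\dots,(r^J,z).
\]
For $I=l-1$, pass directly from $s^{l-1}$ to $(r^l,z)$. If $l=0$, then $x=0$ and $t_0=0$, so the new chain still starts with no positive coordinate. In every case its top is $s'$ and its levels are at most $y$.

Average these chain laws over $I$. For $j\ge l$, the states with superscript at least $j$ have total mass
\[
t_jp(r^j,z)+(1-t_j)p(r^j,y)=p(s^j).
\]
For $j<l$ the corresponding mass is again $p(s^j)$. The superscript therefore keeps its original law. It remains to show that, given superscript $j\ge l$, coordinate $k$ equals $z$ with probability at least $\lambda$.

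For $j<J$, the mass of $(r^j,z)$ is
\begin{align*}
t_{j+1}\{p(r^j,z)-p(r^{j+1},z)\}
&=\lambda(v-u)\frac{f(r,v,y,x)\,f(r,v,u,z)}{f(r,v,y,z)}\\
&\ge\lambda(v-u)f(r,v,u,x)=\lambda\{p(s^j)-p(s^{j+1})\}.
\end{align*}
The inequality is \eqref{eq:tp} with base vector $(r,v)$, and uses $u\le y$. For $j=J$, put $b=-s_0$. By \eqref{eq:top} the conditional probability is $(b+x)/(b+z)$. This is at least $\lambda$ because $(z-x)(b+y)\ge0$. \hfill$\square$

\medskip\noindent\textbf{Lemma 2 (Shrinking the pseudo-observation).}
\emph{Let $\mu$ be $(s,y)$-dominated, with $s_0\le y$. Obtain $s'$ from $s$ by raising coordinate $0$ to another negative value, and suppose that $\mu\{s\}\ge p(s')$. Moving mass $p(s')$ from $s$ to $s'$ gives an $(s',y)$-dominated law.}

\medskip\noindent\emph{Proof.}
Append $s'$ to each dominating chain. The new step has level $s_0\le y$, and it moves exactly the mass $p(s')$ from $s$ to $s'$ in each chain law. For any increasing function $h$, the expectations under $\mu$ and under the mixture both increase by $p(s')\{h(s')-h(s)\}$. Domination is preserved, as is the condition on the support. \hfill$\square$

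\medskip
We also use the fact that an almost sure limit of valid $p$-values is valid. Fatou's lemma bounds $\Pr(P<\alpha')$ by $\alpha'$, and we let $\alpha'\downarrow\alpha$.

\section{Proofs of Theorems 1 and 2}

\textbf{Proof of Theorem 1.}
Indices with $\gamma_i=0$ contribute zeros and can be dropped. If none remain, the $p$-value is one. Suppose first that the remaining $\gamma_i$ are finite. Choose a grid $b_1>\dots>b_L>0$ containing them, with $b_1=\max_i\gamma_i$, and let $\mathcal I_l=\{i:\gamma_i\ge b_l\}$.

Let $\mu_l$ be the law of the following vector. Coordinate $i\ge1$ is $\xi_i$ if $i\in\mathcal I_l$, and zero otherwise. Coordinate $0$ is minus the smallest grid point that is at least $b_l$ and at least $\max_{i\in\mathcal I_l}m_i$. We claim that $\mu_l$ is $(s,-b_l)$-dominated, where $s_0=-b_l$ and $s_i=x_i\ind(i\in\mathcal I_l)$.

For $l=1$, start from the point mass at $(-b_1,0,\dots,0)$ and use Lemma~1 to split each coordinate $i\in\mathcal I_1$ into $-b_1$ or $x_i$.

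To pass from $l$ to $l+1$, first replace the lower bound $b_l$ in coordinate $0$ by $b_{l+1}$. The vector changes only when $m_i\le b_{l+1}$ for all $i\in\mathcal I_l$. On that event it changes from $s$ to the vector $s'$ with $s_0'=-b_{l+1}$. The event has probability
\[
\prod_{i\in\mathcal I_l}\frac{b_{l+1}}{b_{l+1}+x_i}=p(s'),
\]
so Lemma~2 applies. Next use Lemma~1 to split each coordinate with $\gamma_i=b_{l+1}$ into $-b_{l+1}$ or $x_i$. These indices have $m_i\le b_{l+1}$ and do not affect coordinate $0$. This proves the claim.

Thus $p$ is valid under $\mu_L$. Letting the mesh and $b_L$ tend to zero proves the theorem for finite $\gamma_i$. Infinite values follow by replacing them with a constant that tends to infinity.

If every $\gamma_i$ is infinite, \eqref{eq:top} shows that the $p$-value is the continuous distribution function of $\max_im_i$, evaluated at $\max_im_i$. It is therefore uniform. \hfill$\square$

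\medskip\noindent\textbf{Lemma 3.}
\emph{Let $q$ be non-decreasing and integrable on $(0,1)$, not almost everywhere zero, with $\int_0^1q\ge0$. Put $e(u)=-u^{-1}\int_u^1q$. For independent standard uniform $U_i$, the variable $p\{e(\min_iU_i),q(U_1),\dots,q(U_n)\}$ is a valid $p$-value.}

\medskip\noindent\emph{Proof.}
First take numbers $y_1<\dots<y_L$ with sum zero. Let $x_l$ be the mean of $y_{l+1},\dots,y_L$, and let $e_l$ be the mean of $y_1,\dots,y_l$, with $e_0=e_1$. Put $j_i=\lceil LU_i\rceil$ and $j_*=\min_ij_i$.

At stage $l=0,\dots,L-1$, let coordinate $i$ be $y_{j_i}$ if $j_i\le l$, and $x_l$ otherwise. Let coordinate $0$ be $e_{\min(j_*-1,\,l)}$. Stage $0$ is the point mass at $(y_1,0,\dots,0)$.

To reach stage $l$, split each coordinate from $x_{l-1}$ into $y_l$ or $x_l$. Lemma~1 applies because $e_{l-1}$ and all earlier levels are at most $y_l$. The top then has mass $(1-l/L)^n$. Since $le_l+(L-l)x_l=0$, equation \eqref{eq:top} gives
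\[
(1-l/L)^n=p(e_l,x_l,\dots,x_l).
\]
By Lemma~2 we may raise coordinate $0$ to $e_l$ on this entire event; for $l=1$ there is nothing to raise. By induction, $p(e_{j_*-1},y_{j_1},\dots,y_{j_n})$ is a valid $p$-value.

Now take
\[
y_l=L\int_{(l-1)/L}^{l/L}q+\frac{l}{L^2}\quad(l\ge2),\qquad y_1=-\sum_{l\ge2}y_l .
\]
These numbers increase strictly, where $y_1<y_2$ uses $\int q\ge0$. As $L\to\infty$, we have almost surely $y_{j_i}\to q(U_i)$ and $e_{j_*-1}\to e(\min_iU_i)<0$. Continuity of $p$ finishes the proof. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2.}
By \eqref{eq:max}, $\xi^+$ is integrable. If $\xi\le0$ almost surely, then $p_M=1$. Otherwise, if $E\xi<0$, choose $c<0$ with $E\max(\xi,c)=0$ and replace $\xi$ by $\max(\xi,c)$. This preserves the hypotheses and can only decrease $p_M$. We may thus assume that the right-continuous quantile function $q$ of $\xi$ satisfies the conditions of Lemma~3.

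Let $F_m$ be the distribution function of $m$. With independent standard uniform $U_i'$, define
\[
R_i=1-F_m(m_i)+U_i'\{F_m(m_i)-F_m(m_i-)\}.
\]
These variables are independent and uniform, and $\star$ may be taken to minimise $R_i$. Condition on $\star$, on $R_\star=u$ and on $M=b$. Then $\Pr(m>b)\le u$, where this and the following probabilities refer to a fresh copy $(\xi,m,R)$.

Since $\Pr(\xi<-b)\le\Pr(m>b)\le u$, we have $q(u)\ge-b$. By \eqref{eq:max},
\[
\int_u^1q\le E\max(\xi,-b)+ub\le2ub,\qquad\text{so}\qquad e(u)\ge-2b .
\]
The remaining $n-1$ scores are conditionally independent, each with survival function
\[
\Pr(\xi>v\mid R>u)\le\min\Bigl\{1,\frac{\Pr(\xi>v)}{1-u}\Bigr\}.
\]
The right side is the survival function of $q(U)$ for $U$ uniform on $(u,1)$.

Consequently the vector $(-2M,-M,(\xi_i)_{i\ne\star})$ is conditionally stochastically smaller than
\[
(e(u),q(u),q(U_2),\dots,q(U_n)),
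\]
where $U_2,\dots,U_n$ are independent and uniform on $(u,1)$. Finally, $u$ is distributed as the minimum of $n$ uniform variables. Symmetry and monotonicity of $p$, together with Lemma~3, give the result. \hfill$\square$

\section{Proofs of Propositions 1--5}

\textbf{A representation of exit weights.}
For one clone, generate its path under $P^r$ and an independent standard uniform $U$. Keep the clone adherent as long as the product of its adherence probabilities exceeds $U$. This reproduces its observed law up to censoring. Given censoring at visit $k$, the ratio of $U$ to the previous product is uniform on $(\pi_k(a),1)$. We may therefore take
\begin{equation}\label{eq:rep}
W_r=\bar W_r\ind(\bar W_r<1/U),\qquad w_r=\min(\bar W_r,1/U).
\end{equation}
In particular,
\begin{equation}\label{eq:tail}
\Pr(w_r>b)=P^r(\bar W_r>b)/b\qquad(b\ge1).
\end{equation}

\textbf{Proof of Proposition 1, method M1.}
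If $\rho=0$, then $V=0$ and the interval covers. Let $\rho>0$. By \eqref{eq:ipw}, $EV\le\rho$, so the theorem of Vlassis and Thomas applied to $V_i-\rho$ gives the lower limit.

For the upper limit, let $\Gamma$ have the law of $\bar W$ given $Y=1$ under $P^{(0,a)}$, and let $U'$ be an independent standard uniform variable. Generate $Y=\ind(U'<\rho)$. When $Y=1$, use $\bar W=\Gamma$ and $U=U'/\rho$ in \eqref{eq:rep}. When $Y=0$, draw them from their conditional law. Then
\[
V=\Gamma\ind(\Gamma<\rho/U'),\qquad\min(\Gamma,\rho/U')\le w_{(0,a)},
\]
where for $Y=0$ the inequality holds because exit weights are at least one.

Given the $\Gamma_i$, the scores $\xi_i=\rho-V_i$ have the form in Theorem~1, with $x_i=\rho$ and $\gamma_i=\Gamma_i-\rho$. Moreover $\max_im_i\le M-\rho$. Hence
\[
p(\rho-M,\rho-V_1,\dots,\rho-V_n)={\Pr}^*\Bigl(\sum_iD_iV_i+D_0M\ge\rho\Bigr)
\]
is a valid $p$-value. It is at most $\alpha/2$ whenever the upper limit is below $\rho$.

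\medskip
\textbf{Proof of Proposition 1, centred scores and method M2.}
Put $L=\sum_rW_r$ and $b_0=4G$. Then $m\ge b_0$ and $|\xi|\le2G+L\le m$. The variable
\[
\xi+2G+L=(c+2G)+\sum_rW_r(1+h_r)
\]
is non-negative. By \eqref{eq:ipw} and \eqref{eq:score}, its mean is at most $4G$. It bounds $\max(\xi,-b)$ from above, and exceeds it by exactly $2G+L$ when $m\le b$. Therefore
\[
E\max(\xi,-b)\le4G-E(2G+L;\ m\le b).
\]
With $B=b-2G\ge2G$, condition \eqref{eq:max} thus follows from
\begin{equation}\label{eq:stop}
2G\le E(L;\ m\le b)+B\Pr(m>b).
\end{equation}

Let $L_k$ be the total weight of the clones just before the decision at visit $k$. Then $L_0=2G$ and $L_K=L$. Define the \emph{peak} at visit $k$ as $L_{k+1}$ plus the exit weights of the clones censored at that visit. Every peak is at most $\sum_rw_r$. Let $X_k=B$ if an earlier peak exceeded $B$, and $X_k=L_k$ otherwise. Then $X_k\le B$ always, and $X_K=L$ on $\{m\le b\}$. So \eqref{eq:stop} holds if $X_k$ is a submartingale.

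Condition on $H_k$ and on the earlier auxiliary draws, and suppose that no peak has yet exceeded $B$. Write $L_k=v+v_0+v_1$, where $v_a$ is the weight of the clones requiring treatment $a$ at this visit. Put $B'=B-v\ge v_0+v_1$. If $A_k=a$, then $L_{k+1}=v+v_a/\pi_k(a)$, and the peak is $L_{k+1}+v_{1-a}/\zeta$. There are two cases.

\emph{Case 1: $v_a\le B'\pi_k(a)$ for both $a$.} Then $L_{k+1}\le B$, so $X_{k+1}\ge L_{k+1}$. Also $L_{k+1}$ has conditional mean $L_k$, because $v_a=0$ whenever $\pi_k(a)=0$.

\emph{Case 2: otherwise.} By symmetry suppose that $v_1>B'\pi_k(1)$. Then $\pi_k(0)>0$, and $\ell=v_0/\pi_k(0)<B'$. The peak exceeds $B$ if $A_k=1$. It also does so if $A_k=0$ and $\zeta<v_1/(B'-\ell)$, where $\zeta$ is uniform on $(\pi_k(1),1)$. Together these events have probability at least $\min\{1,v_1/(B'-\ell)\}$. Outside them, $X_{k+1}=v+\ell$. The conditional mean of $X_{k+1}$ is therefore at least
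\[
v+\ell+\min(B'-\ell,\,v_1)\ge v+v_0+v_1=L_k .
\]

This proves \eqref{eq:max}. For $\xi=Z-\delta N$ we have $p_M=\Pr^*(T^-\le\delta)$. For its negative we have $p_M=\Pr^*(T^+\ge\delta)$. Theorem~2 now gives both limits of M2. \hfill$\square$

\medskip
\textbf{Proof of Proposition 2.}
Take one visit, put $\eta=1-(\alpha/2)^{1/n}$, and choose $\rho\in(\eta,1)$. A fraction $\rho$ of subjects would die under strategy $a$, and they follow it with probability $\varepsilon$. All other subjects follow it and survive.

At $\varepsilon=0$ every $V_i$ is zero, and the modified upper limit is $\kappa M\eta$. By \eqref{eq:tail}, $\Pr(M\le b)=(1-\rho/b)^n$ for $b\ge1$. The miss probability is therefore
\[
(1-\kappa\eta)^n>(1-\eta)^n=\alpha/2 .
\]
If the largest uncensored weight is used, the upper limit is at most $\eta<\rho$, and it always misses. As $\varepsilon\downarrow0$, the joint law of the data and exit weights converges in total variation to its law at $\varepsilon=0$. Both conclusions follow for small $\varepsilon>0$. \hfill$\square$

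\medskip
\textbf{Proof of Proposition 3.}
Inequality \eqref{eq:cert} is deterministic and uses only $|\xi_i|\le M$. It is trivial unless $M/s<1/6$. In that case $\sum_{i\ne\star}E_i\xi_i$ has standard deviation at least $s(35/36)^{1/2}$. Its density is log-concave, and hence at most the reciprocal of its standard deviation (Lov\'asz and Vempala, 2007, Lemma~5.5). Let $p_0=\Pr^*(\sum_{i=1}^nE_i\xi_i\le0)$. Conditioning on $E_\star$ and $E_0$ gives
\[
0\le p_M-p_0\le\frac{(M+\xi_\star)+2M}{s(35/36)^{1/2}}\le4.1\,\frac Ms .
\]
The Berry--Esseen inequality for independent summands holds with constant $0.56$ (Shevtsova, 2010). The third absolute central moment of a unit exponential is $12/e-2<2.42$. Hence
\[
|p_0-\Phi(-t)|\le0.56\times2.42\,\sum_i|\xi_i|^3/s^3\le1.4\,M/s .
\]
Adding the two bounds proves \eqref{eq:cert}. The remaining statements follow from Proposition~1. \hfill$\square$

\medskip
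\textbf{Proof of Proposition 4.}
(a) By \eqref{eq:ipw}, $EZ=\delta EN$ and $EZ^2<\infty$. By \eqref{eq:tail}, $\Pr(w_r>b)=o(b^{-2})$, so $M=o_p(n^{1/2})$. Fix $h\in\mathbb R$, and put $d=\hat\delta+h\sigma n^{-1/2}$. With probability tending to one, $|d|\le1$, so that $|Z_i-dN_i|\le M$ for all $i$.

For these scores, $s/n^{1/2}\to\sigma EN$ and $t\to-h$ in probability. Inequality \eqref{eq:cert} gives $\Pr^*(T^-\le d)\to\Phi(h)$ in probability. Taking $h$ on either side of $-z_{1-\alpha/2}$ locates the lower endpoint. The upper endpoint is treated in the same way.

(b) The two Dirichlet averages in M1 have means that differ by $M/(n+1)$. Each has variance at most $(M^2+\sum_iV_i^2)/n^2$. By Chebyshev's inequality, the length is at most
\[
n^{-1}\Bigl\{M+2(2/\alpha)^{1/2}\Bigl(M^2+\sum_iV_i^2\Bigr)^{1/2}\Bigr\}.
\]
Take $b=2b_n$, so that $\Psi(b)<1$, and let $A\ge1$. By \eqref{eq:tail}, $\Pr(M>Ab)\le1/A$. By \eqref{eq:ipw},
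\[
nE(V^2;\ V\le Ab)\le nA\,E^{(0,a)}\{Y\min(\bar W,b)\}\le Ab^2 .
\]
Since $V_i\le M$, Markov's inequality shows that $M\le Ab$ and $\sum_iV_i^2\le A^2b^2$ hold together with probability at least $1-2/A$. Take $A=\max(1,2/\eta)$.

(c) Put $b=b_n$. Along a history following strategy $a$, let $h_k$ be the probability of death in interval $k$. Let $\bar W_k$ be the product of the inverse adherence probabilities through visit $k$, with $\bar W_{-1}=0$. Choose $c>0$ with $c\le1/\{4(\Lambda+1)\}$ and $(2c)^{1/2}\le1/2-\alpha$. Define a second law by raising $h_k$ to $h_k'=h_k+\kappa_k$, where
\[
\kappa_k=\frac{c}{\Psi(b)}\Bigl\{h_k\min(\bar W_k/b,1)+\ind(\bar W_{k-1}<b\le\bar W_k)\Bigr\}.
\]
Leave all other conditional laws unchanged. Along every history $\sum_k\kappa_k\le1/4$, so $h_k'\le3/4$. Summing over the intervals entered alive,
\[
E^{(0,a)}\sum_k\kappa_k=cb/n .
\]

Under strategy $a$, the likelihood ratio of a surviving history for the second law is at least $1-2\sum_k\kappa_k\ge1/2$. Under the first law, survival from any point to the horizon has probability at least $4^{-\Lambda}$, because $1-h\ge4^{-h}$ for $h\le1/2$. Changing the death probabilities one interval at a time therefore gives
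\[
\rho'-\rho\ge\tfrac12\,4^{-\Lambda}\,cb/n .
\]

An adherent history through visit $k$ is observed with $1/\bar W_k$ times its counterfactual probability. The Kullback--Leibler divergence from $\mathrm{Bernoulli}(h_k)$ to $\mathrm{Bernoulli}(h_k')$ is at most $4\kappa_k^2/h_k'$, read as zero if $\kappa_k=0$. Considering $\bar W_k<b$ and $\bar W_k\ge b$ separately shows that $\kappa_k/h_k'\le\bar W_k/b$. The divergence between the two observed samples is thus at most
\[
\frac{4n}{b}\,E^{(0,a)}\sum_k\kappa_k=4c .
\]
By Pinsker's inequality, their total variation distance is at most $(2c)^{1/2}$. Under the first law, the interval therefore contains both $\rho$ and $\rho'$ with probability at least $1-2\alpha-(2c)^{1/2}\ge1/2-\alpha$. \hfill$\square$

\medskip
\textbf{Proof of Proposition 5.}
We use the device of Berger and Boos (1994). At the true value $\theta_0$, each $\mathcal L(\theta)/\mathcal L(\theta_0)$ is a likelihood ratio and has mean at most one. So does its average over $\Pi$. By Markov's inequality, the stated set excludes $\theta_0$ with probability at most $\beta$. When it contains $\theta_0$, the union contains $C(\theta_0)$. Proposition~1 gives (a), and a union bound over horizons gives (b). \hfill$\square$

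\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.

Fay, M. P. and Feuer, E. J. (1997). Confidence intervals for directly standardized rates: a method based on the gamma distribution. \emph{Stat. Med.} 16, 791--801.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.

Gran, J. M. et al.\ (2010). A sequential Cox approach for estimating the causal effect of treatment in the presence of time-dependent confounding applied to data from the Swiss HIV Cohort Study. \emph{Stat. Med.} 29, 2757--2768.

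Karim, M. E. (2026). Cluster on the subject, not the record: confidence intervals and simultaneous bands for additive-hazards sequential trial emulation. arXiv:2608.01429.

Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

Ke, Z., Cui, M., Dai, F., Emir, B., Cabrera, J. and Alemayehu, D. (2026). From cumulative weights to marginal density ratios: per-protocol estimation in sequential target trial emulation. arXiv:2608.20976.

Keogh, R. H., Gran, J. M., Seaman, S. R., Davies, G. and Vansteelandt, S. (2023). Causal inference in survival analysis using longitudinal observational data: sequential trials and marginal structural models. \emph{Stat. Med.} 42, 2191--2225.

Limozin, J. M., Seaman, S. R. and Su, L. (2025). Inference procedures in sequential trial emulation with survival outcomes: comparing confidence intervals based on the sandwich variance estimator, bootstrap and jackknife. arXiv:2407.08317.

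Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Dokl. Math.} 82, 862--864.

Susmann, H., McClean, A. and D\'iaz, I. (2025). Non-overlap average treatment effect bounds. Preprint.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

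Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.

\endgroup
\end{document}
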